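# A Short Proof of the Error Bound for CUR Low Rank Approximation at Sub-linear Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pan, Luan, Svadlenka, and Zhao bounded the error of canonical CUR low rank approximation (hereafter *LRA*) of a matrix $M$ lying within spectral distance $\epsilon$ of a matrix of the target rank. They deduced that this approximation is accurate with a high probability (hereafter *whp*) for small perturbations of factor-Gaussian matrices. We replace their perturbation analysis by an exact formula for the error, proved in a few lines by counting dimensions. Whenever $\theta:=\epsilon\|U\|<1$, the formula gives
$$\|M-CUR\|\le \frac{\|CU\|\,\|UR\|}{1-\theta}\,\epsilon .$$
This implies their bound, and its leading constant 1 is optimal. We also recover, with smaller error bounds, the symmetric variant of their estimate and their theorem on factor-Gaussian inputs.

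**Key Words:** Low-rank approximation (LRA), CUR LRA, Sub-linear cost, Oblique projectors

**2000 Math. Subject Classification:** 65F30, 15A09, 68W20

## 1 Introduction

**(1) The errors of CUR LRA: the problem and background.** Let $C$ and $R$ consist of $l$ columns and $k$ rows of an $m\times n$ matrix $M$, and let $G$ be their intersection. For a target rank $\rho$, the *canonical CUR LRA* of $M$ is $CUR$, where $U$ is the pseudo inverse of the rank-$\rho$ truncation of $G$. For small $k$ and $l$ it is computed at sub-linear cost, since most entries of $M$ are never read.

Suppose that $\|M-M'\|\le\epsilon$ for a matrix $M'$ of rank $\rho$, and write
$$\theta:=\epsilon\|U\|,\qquad v:=\max\{\|C\|,\|R\|\}\,\|U\|.$$
The main estimate of Pan, Luan, Svadlenka, and Zhao [PLSZ19, Corollary 3.1] is
$$\|M-CUR\|\le\Big(2v+\frac{\alpha}{1-\theta}v^2+1+\theta\Big)\epsilon\quad\text{if }\theta<1, \tag{1.1}$$
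where $\alpha=\sqrt2$ for $\rho=\min\{k,l\}$ and $\alpha=(1+\sqrt5)/2$ otherwise. (That paper uses $\theta$ in two senses. We follow its revision [PLSZa] and cover the other sense in Appendix B.) The revision states this estimate as its main result, Theorem 4.1, with $\alpha v^2$ enlarged to $(1+\sqrt5)(v+\theta)^2$.

Two results accompany (1.1). Its *symmetric variant* [PLSZ19, Corollary 3.2] has $\theta$ and $v$ computed from $M'$ instead of $M$. The *dual LRA theorem* ([PLSZ19, Section 3.5], made precise in [PLSZa, Theorem 6.2]) says that any fixed, sufficiently large sets of rows and columns give accurate LRA whp if $M'$ is factor-Gaussian and $\epsilon$ is small enough.

**(2) Earlier proofs and related work.** The proof in [PLSZ19] first establishes an exact decomposition $M'=C'U'R'$ and then compares the three pairs of factors. It relies on the Eckart–Young theorem, Weyl's inequality, and Wedin's perturbation theorem for pseudo inverses, which is the source of $\alpha$.

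Hamm and Huang [HH21, Theorem 4.6] bound the error of the same approximation in terms of the singular vectors of $M'$, also by perturbing a pseudo inverse. Huang [H26] computes its derivative in $M$ and estimates the remainder by expanding the truncated SVD. For $k=l=\rho$ the error is a Schur complement, whose perturbation is a classical topic (see [S95]).

Closest to our method are the analyses of Sorensen and Embree [SE16] and of Park and Nakatsukasa [PN24, Theorem 3.3]. From them we take the use of oblique projectors together with Lemma 2.1. The former paper treats the nucleus $C^+MR^+$. The latter assumes that $G$ has full column rank and bounds the error in terms of an auxiliary approximation of the row space.

**(3) New progress.** We prove (1.1) without decomposing $M'$ and without any of the three theorems just named. The argument uses the equation $UGU=U$, a dimension count, and a two-line lemma on projectors. It replaces the whole parenthesis in (1.1) by $v^2/(1-\theta)$ and covers the Frobenius norm as well (Theorem 3.1).

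The dual LRA theorem follows by two standard Gaussian tail bounds (Theorem 3.3). For $k,l\ge2\rho\ge4$ and a small enough perturbation, its error factor is $O(\sqrt{mn/(kl)})$, regardless of the conditioning of $M'$. A separate short computation gives the symmetric variant in its entire range, with $\alpha=\sqrt2$ in all cases (Theorem 3.2).

**(4) Two limitations.**

(a) Like (1.1), Theorem 3.1 requires $\theta<1$. Remark 3.1 shows that the factor $1/(1-\theta)$ is unavoidable.

(b) Sections 3.6 and 4 of [PLSZ19] estimate $\|U\|$ under Gaussian noise and for various rules of index selection. Such estimates can be substituted into Theorem 3.1 just as into (1.1), but we do not revisit them.

**(5) Organization of the paper.** Section 2 fixes notation and proves the lemma on projectors. Section 3.2 proves (1.1), and Sections 3.3 and 3.4 prove the two accompanying results. Appendix A states the Gaussian tail bounds, and Appendix B deals with the second meaning of $\theta$.

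## 2 Some background on norms and projectors

All matrices are real. We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for either the spectral or the Frobenius norm, so that $|K_1K_2K_3|\le\|K_1\|\,|K_2|\,\|K_3\|$. Furthermore $K^*$, $K^+$, and $\sigma_j(K)$ denote the transpose, the Moore–Penrose pseudo inverse, and the $j$th largest singular value of $K$. The *$\rho$-truncation* $K_\rho$ keeps the $\rho$ leading terms of an SVD of $K$, with ties broken arbitrarily.

A *projector* is a square matrix $\Pi$ with $\Pi^2=\Pi$. The following fact is classical (see [S06]).

**Lemma 2.1.** [The norm of a complementary projector.] *If $\Pi$ is a nonzero projector, then $\|I-\Pi\|\le\|\Pi\|$.*

*Proof.* We may assume that $\Pi\neq I$. In an orthonormal basis that begins with a basis of the range of $\Pi$,
$$\Pi=\begin{pmatrix}I&K\\0&0\end{pmatrix},\qquad I-\Pi=\begin{pmatrix}0&-K\\0&I\end{pmatrix},$$
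and both matrices have norm $\sqrt{1+\|K\|^2}$. □

## 3 Canonical CUR LRA and its errors

### 3.1 The setting

Let $1\le\rho\le k\le m$ and $\rho\le l\le n$. Let $S$ consist of $k$ distinct rows of $I_m$ and $T$ of $l$ distinct columns of $I_n$, chosen in any way. For $M\in\mathbb R^{m\times n}$ write
$$C:=MT,\qquad R:=SM,\qquad G:=SMT,\qquad U:=G_\rho^+ .$$
We assume that the *generator* $G$ has rank at least $\rho$. Its SVD shows that the *nucleus* $U$ satisfies
$$UGU=U,\qquad \operatorname{rank}(U)=\rho,\qquad \|U\|=1/\sigma_\rho(G), \tag{3.1}$$
that $GU$ and $UG$ are orthogonal projectors, and that $GUG=G_\rho$. Hereafter
$$M=M'+E,\qquad \operatorname{rank}(M')\le\rho,\qquad \|E\|\le\epsilon,\qquad\theta:=\epsilon\|U\|.$$

### 3.2 The errors of CUR LRA: an identity and the main bound

**Theorem 3.1.** [The error of a canonical CUR LRA.] *Write $Z:=TUS$, $P:=I-MZ$, and $Q:=I-ZM$. If $\theta<1$, then*
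$$M-CUR=PE\,(I-ZE)^{-1}Q, \tag{3.2}$$
*and*
$$|M-CUR|\le\frac{\|CU\|\,\|UR\|}{1-\theta}\,|E|. \tag{3.3}$$

*Proof.* By (3.1), $ZMZ=Z$ and $\operatorname{rank}(Z)=\rho$. Hence $MZ$ and $ZM$ are projectors of rank $\rho$, and $Q$ has rank $n-\rho$.

On the null space $\mathcal N$ of $M'$ the matrix $M$ agrees with $E$, and so $Q$ agrees with $I-ZE$. The latter matrix is nonsingular because $\|ZE\|\le\theta<1$. Since $\dim\mathcal N\ge n-\rho$, it maps $\mathcal N$ *onto* the range of $Q$.

Therefore the columns of $W:=(I-ZE)^{-1}Q$ lie in $\mathcal N$. This gives $MW=EW$ and $QW=(I-ZE)W=Q$, and consequently
$$M-CUR=MQ=MQW=PMW=PEW .$$
This is (3.2). To obtain (3.3), use $\|(I-ZE)^{-1}\|\le1/(1-\theta)$ and Lemma 2.1, by which $\|P\|\le\|MZ\|=\|CU\|$ and $\|Q\|\le\|ZM\|=\|UR\|$. □

Both $\|CU\|$ and $\|UR\|$ are at most $v$, and so we have proved the main estimate.

**Corollary 3.1.** *If $\theta<1$, then $\|M-CUR\|\le v^2\epsilon/(1-\theta)$. In particular (1.1) and [PLSZa, Theorem 4.1] hold.*

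**Remark 3.1.** [Sharpness.] Fix $0<\theta<1$ and a real $s$. Let $\rho=k=l=1$, select the first row and column, and take
$$M'=\begin{pmatrix}1-\theta&s\\ s&s^2/(1-\theta)\end{pmatrix},\qquad E=\theta I_2,\qquad \epsilon=\theta .$$
Then $U=1$, $v^2=1+s^2$, and $\|M-CUR\|=(v^2-\theta)\epsilon/(1-\theta)$. The ratio of this error to the bound of Corollary 3.1 tends to 1 as $s\to\infty$.

**Remark 3.2.** [Related ideas.] The map $M\mapsto M-MZM$ is Wedderburn's rank reduction (see [CFG95]). The matrix $Z':=(I-ZE)^{-1}Z$ is the perturbed outer inverse of Nashed and Chen [NC93]. Our dimension count amounts to verifying that $M'Z'M'=M'$, a property studied in Banach spaces in [ZPHY18]. The proof above uses no result of these papers.

### 3.3 The errors of CUR LRA in terms of the low rank matrix

Write $C':=M'T$, $R':=SM'$, $G':=SM'T$, $U':=G'^+$, and $\theta':=\epsilon\|U'\|$. In this subsection we assume that $\operatorname{rank}(G')=\rho$. Weyl's inequality $\sigma_\rho(G)\ge\sigma_\rho(G')-\epsilon$ shows that
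$$\theta'<1\quad\text{implies}\quad\operatorname{rank}(G)\ge\rho\ \text{ and }\ \theta\le\frac{\theta'}{1-\theta'}. \tag{3.4}$$

Take any factorization $M'=AB$ with $A\in\mathbb R^{m\times\rho}$ and $B\in\mathbb R^{\rho\times n}$. Both factors of $G'=(SA)(BT)$ have rank $\rho$, and so
$$U'=(BT)^+(SA)^+,\qquad X:=C'U'=A(SA)^+,\qquad Y:=U'R'=(BT)^+B. \tag{3.5}$$
Thus $XS$ and $TY$ are nonzero projectors with $XSM'=M'=M'TY$. It follows that
$$\Delta_C:=C-XG=(I-XS)ET,\qquad \Delta_R:=R-GY=SE(I-TY),$$
and Lemma 2.1 gives
$$\|\Delta_C\|\le\epsilon\|X\|,\qquad\|\Delta_R\|\le\epsilon\|Y\|. \tag{3.6}$$

**Corollary 3.2.** *If $\operatorname{rank}(G')=\rho$ and $\theta<1$, then*
$$|M-CUR|\le\frac{(1+\theta)^2}{1-\theta}\,\|X\|\,\|Y\|\,|E|.$$

*Proof.* By (3.6), $\|CU\|=\|XGU+\Delta_CU\|\le(1+\theta)\|X\|$, and likewise $\|UR\|\le(1+\theta)\|Y\|$. Apply (3.3). □

This corollary suffices for Section 3.4. The next theorem supplies the symmetric variant of (1.1), whose hypothesis $\theta'<1$ allows $\theta\ge1$.

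**Theorem 3.2.** [The symmetric variant.] *If $\operatorname{rank}(G)\ge\rho=\operatorname{rank}(G')$, then*
$$\|M-CUR\|\le\big(1+\sqrt2\,(1+\theta)\|X\|\big)\|Y\|\,\epsilon. \tag{3.7}$$
*If in addition $\theta'<1$, then for $v':=\max\{\|C'\|,\|R'\|\}\,\|U'\|$ it holds that*
$$\|M-CUR\|\le\Big(v'+\frac{\sqrt2}{1-\theta'}\,v'^2\Big)\epsilon. \tag{3.8}$$

*Proof.* Write $N:=Y-UR$. Then
$$M-CUR=M(I-TY)+CN=E(I-TY)+X\,GN+\Delta_CN, \tag{3.9}$$
where
$$N=(I-UG)Y-U\Delta_R,\qquad GN=(G-G_\rho)Y-GU\Delta_R .$$
In each of these two differences the two terms have mutually orthogonal ranges.

Both terms of $GN$ have norm at most $\epsilon\|Y\|$, by (3.6) and the Eckart–Young inequality $\|G-G_\rho\|\le\|G-G'\|\le\epsilon$. Both terms of $N$ have norm at most $\theta\|Y\|$, by (3.6), the equation $Y=U'G'Y$, and the bound
$$\|(I-UG)U'G'\|=\|UG(I-U'G')\|=\|U(G-G')(I-U'G')\|\le\theta .$$
To verify the first equality here, write $UG=VV^*$ and $U'G'=V'V'^*$, where $V$ and $V'$ have $\rho$ orthonormal columns each. The squares of both sides then equal $1-\sigma_\rho^2(V^*V')$.

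Hence $\|GN\|\le\sqrt2\,\epsilon\|Y\|$ and $\|N\|\le\sqrt2\,\theta\|Y\|$. Substitute these bounds, (3.6), and $\|I-TY\|\le\|Y\|$ into (3.9) to obtain (3.7). Bound (3.8) follows because $\|X\|,\|Y\|\le v'$ and, by (3.4), $1+\theta\le1/(1-\theta')$. □

### 3.4 The errors of CUR LRA for factor-Gaussian inputs

A matrix is *Gaussian* if its entries are independent standard normal variables. A *two-sided factor-Gaussian matrix* is a product $F\Sigma H$, where $F\in\mathbb R^{m\times\rho}$ and $H\in\mathbb R^{\rho\times n}$ are independent Gaussian matrices and $\Sigma$ is a fixed nonsingular $\rho\times\rho$ matrix.

**Theorem 3.3.** [Dual LRA.] *Let $M'=F\Sigma H$ be two-sided factor-Gaussian with $\rho\ge2$, and let $S$ and $T$ be fixed or chosen independently of $(F,H)$. For $t\ge1$ write*
$$\lambda:=\frac{e^2t^2\sqrt{kl}}{(k-\rho+1)(l-\rho+1)} .$$
*With probability at least $1-t^{-(k-\rho+1)}-t^{-(l-\rho+1)}-e^{-m/2}-e^{-n/2}$, the following holds simultaneously for all $E$ with $\|E\|\le\sigma_\rho(\Sigma)/(3\lambda)$: the generator of $M=M'+E$ has rank at least $\rho$, and*
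$$|M-CUR|\le41\,\lambda\sqrt{mn}\;|E|.$$

*Proof.* The matrices $SF$ and $HT$ are Gaussian and have rank $\rho$ almost surely. By Theorem A.1 and the union bound, with the stated probability
$$\|F\|\le3\sqrt m,\qquad\|H\|\le3\sqrt n,\qquad\|(SF)^+\|\,\|(HT)^+\|\le\lambda .$$
Apply (3.5) with $A=F$ and $B=\Sigma H$ to obtain
$$X=F(SF)^+,\qquad Y=(HT)^+H,\qquad U'=(HT)^+\Sigma^{-1}(SF)^+ .$$
Thus $\|X\|\,\|Y\|\le9\lambda\sqrt{mn}$ and $\|U'\|\le\lambda/\sigma_\rho(\Sigma)$. For $\epsilon=\|E\|$ we have $\theta'\le1/3$, and so $\operatorname{rank}(G)\ge\rho$ and $\theta\le1/2$ by (3.4). Now apply Corollary 3.2, in which $(1+\theta)^2/(1-\theta)\le9/2$. □

For example, let $k,l\ge2\rho$ and $t=2$. Then $\lambda\le16e^2/\sqrt{kl}$, the error factor is $O(\sqrt{mn/(kl)})$, and the failure probability is at most $4\cdot2^{-\min\{k,l\}/2}$. We claim no novelty for this order of magnitude. It can also be deduced from [HH21, Theorem 4.6], and Chiu and Demanet [CD13] obtain the corresponding order for incoherent square matrices and a regularized nucleus.

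**Remark 3.3.** [Theorem 3.3 implies Theorem 6.2 of [PLSZa].] Write
$$\gamma:=\frac{e^2\sqrt{kl}}{(k-\rho)(l-\rho)},\qquad \kappa:=\frac{\sigma_1(\Sigma)}{\sigma_\rho(\Sigma)} .$$
That theorem assumes $k<m$, $l<n$, $\min\{k,l\}\ge\rho+2\ge4$, and $\epsilon\le\sigma_\rho(\Sigma)/(30\gamma)$. With probability at least $0.7$ it gives an error bound larger than $(150\gamma\beta\kappa)^2\epsilon$, for a parameter $\beta\ge\max\{\sqrt{ml},\sqrt{nk}\}$.

Under these assumptions take $t=3$. Then $\lambda\le9\gamma$, so our condition on $E$ holds, and our probability is at least $1-2/27-2e^{-5/2}>0.76$. Since $\beta^2\ge\sqrt{mnkl}$ and $\gamma\sqrt{kl}\ge e^2$, our spectral error bound is at most
$$369\,\gamma\sqrt{mn}\,\epsilon\le50(\gamma\beta)^2\epsilon .$$
We compare with the revised statement because it supersedes the informal estimate [PLSZ19, (3.7)], which was obtained by substituting expected values and dropping terms.

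## Appendix

## A Tail bounds for Gaussian matrices

The following published bounds are used only in Theorem 3.3.

**Theorem A.1.** *Let $\Gamma$ be a $p\times\rho$ or $\rho\times p$ Gaussian matrix with $p\ge\rho\ge2$.*

*(i)* [DS01]. *For $s\ge0$,*
$$\operatorname{Probability}\{\|\Gamma\|>\sqrt p+\sqrt\rho+s\}\le e^{-s^2/2}.$$
*In particular $\operatorname{Probability}\{\|\Gamma\|>3\sqrt p\}\le e^{-p/2}$.*

*(ii)* [CD05], [HMT11, Proposition A.3]. *For $t\ge1$,*
$$\operatorname{Probability}\Big\{\|\Gamma^+\|>\frac{t\,e\sqrt p}{p-\rho+1}\Big\}\le t^{-(p-\rho+1)} .$$

## B The second meaning of the parameter θ

Equation (3.2) of [PLSZ19] gives the name $\theta$ to the quantity
$$\theta_0:=\|G'-G_\rho\|\,\|U\|,$$
whereas the last step of Corollary 3.1 of that paper uses the same letter for $\epsilon\|U\|$. The hypothesis $\theta_0<1$ alone does not suffice.

**Example B.1.** Let $\rho=k=l=1$, select the first row and column, and for $0<\delta<1$ take
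$$M=\begin{pmatrix}\delta&0\\0&\delta^{-2}\end{pmatrix},\qquad M'=\begin{pmatrix}\delta^2&1\\1&\delta^{-2}\end{pmatrix},\qquad\epsilon=2 .$$
Then $\theta_0=1-\delta$, $v=1$, and $\|M-CUR\|=\delta^{-2}$. With $\theta_0$ in place of $\theta$, the right-hand side of (1.1) is only $O(1/\delta)$ as $\delta\to0$.

The same example refutes the preliminary inequality of that corollary, which involves both $\|U\|$ and $\|U'\|$ and has no smallness hypothesis. We neither use nor claim that inequality or its symmetric counterpart.

The revision [PLSZa] requires $\epsilon\le\sigma_\rho(G)$. Under this requirement identity (3.2) also yields (1.1) with $\theta_0$ in place of $\theta$.

**Theorem B.1.** *Let $\theta_0<1$ and $\epsilon\le\sigma_\rho(G)$. Write $a:=\|CU\|$ and $b:=\|UR\|$, so that $1\le a,b\le v$. Then*
$$\|M-CUR\|\le\Big(1+a+b+\frac{\sqrt2\,ab}{1-\theta_0}\Big)\epsilon .$$

*Proof.* By transposing if necessary, assume that $a\le b$. Since $UG=UG_\rho$, the matrix $K:=USET=U(G_\rho-G')$ has norm at most $\theta_0<1$. Hence $I-ZE$ has the inverse $I+T(I-K)^{-1}USE$. The proof of (3.2) used $\theta<1$ only to ensure that $I-ZE$ is nonsingular, and so
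$$M-CUR=PEQ+PET(I-K)^{-1}USEQ .$$
We have $\|USE\|\le1$, $\|Q\|\le b$, and $USEQ=USE-KUR$. Therefore $\|USEQ\|\le\min\{b,\,1+\theta_0b\}$, and
$$\|M-CUR\|\le\epsilon\,\min\Big\{ab+\frac{ab}{1-\theta_0},\ \frac{ab+a}{1-\theta_0}\Big\}.$$
If $b\le1+\sqrt2$, then $(a-1)(b-1)\le2$, that is, $ab\le1+a+b$, and the first expression gives the claim. Otherwise $a\le(\sqrt2-1)ab$, and the second one does. □
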